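# *CDC Revisited*: A Short Proof of the Error Bound for Nonuniform Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Compressive data collection estimates a vector of sensor readings from a few sparse random projections. For a fixed vector with bounded peak-to-norm ratio and a projection matrix with independent entries, Liu et al. proved the following guarantee. If the best $K$-term approximation has relative squared error at most $\eta$, then enough projections give, with high probability, an estimate with relative squared error at most $(1+\epsilon)\eta$. We give a short, self-contained proof in the same model. One orthogonality observation replaces the moment expansion, and one least-squares inequality replaces the analysis of wrongly selected coefficients. The only tail bound used is Chebyshev's inequality. The proof also lowers the factor $K^2/(\epsilon^2\eta^2)$ in the number of measurements, to $K/(\epsilon^2\eta)$ when $\epsilon\le1$.**

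## I. INTRODUCTION

A sensor network can save energy by reporting random signed sums of its readings. If the sums are formed along routes to the sink, each one contains few readings, and some readings are included more often than others. Liu et al. [1] model this by *nonuniform sparse random projections* (NSRP). Their main result, Theorem 2 of [1], says that such projections determine the data almost as accurately as its $K$ largest transform coefficients do.

The difficulty is that the sink does not know which coefficients are the largest. It ranks noisy estimates, so it may keep the wrong ones.

The proof in [1], which follows Wang, Garofalakis and Ramchandran [2], accounts for these mistakes one by one. It matches each missed coefficient with a wrongly kept one and bounds the cost of the exchange. Sharper analyses for Count-Sketch [6][7] also compare the missed coefficients with the wrongly kept ones. We show that this comparison can be left out.

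*Main Contributions*: Firstly, we prove the theorem of [1] for its whole parameter range, using no external result beyond the Chebyshev, Cauchy–Schwarz and triangle inequalities. Secondly, under the same hypotheses (a fixed vector, a bounded peak-to-norm ratio and independent matrix entries), the proof gives a number of measurements linear in $K$. The estimator is that of [1], and the median-of-means step is retained. The tools are classical and are credited in Section VI. Our contribution is the shorter proof obtained by combining them.

Section II gives the two observations behind the proof, and Section III fixes the model. Section IV states the results. Sections V and VI compare them with earlier work, and Section VII concludes. The complete proofs are in the appendix.

## II. OBSERVATIONS

### A. The Error Terms Are Orthogonal

One measurement estimates an inner product by a quadratic form in independent random variables. If each term is centered *before* the form is squared, then terms involving different sets of variables are uncorrelated. It is therefore enough to bound the second moment of each term.

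### B. Truncation Is Least Squares

Keeping the $K$ entries of largest magnitude produces a nearest $K$-sparse vector. In particular, the output is at least as close to the noisy coefficients as the optimal approximation is. This is the only property of the selection rule that we need.

## III. SYSTEM MODEL AND DESIGN OVERVIEW

### A. Measurement Model

Let $N\ge2$ and $\pi_1,\dots,\pi_N\in(0,1]$. The matrix $W\in\mathbb R^{L\times N}$ has independent entries, and $M$ is obtained by rescaling its columns:

$$W_{lj}=\begin{cases}+1,& \text{prob. } \pi_j/2\\ 0,& \text{prob. } 1-\pi_j\\ -1,& \text{prob. } \pi_j/2\end{cases}\qquad\qquad M_{lj}=\frac{W_{lj}}{\pi_j}. \tag{1}$$

The sink knows $W$ and $M$, and receives $Y=WU/\sqrt L$.

*Notations*: We write $\xi=\max_{j,k}\pi_j/\pi_k\ge1$ and $\kappa=1/\min_j\pi_j$. An unmarked norm is Euclidean. A vector is $K$-sparse if it has at most $K$ nonzero entries.

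### B. Data Model

The data is a fixed nonzero vector $U\in\mathbb R^N$ with

$$\|U\|_\infty\le H\|U\|. \tag{2}$$

We put $\sigma=\sqrt{\xi+\kappa H^2}$. The sink knows an orthonormal basis $\Psi=[\Psi_1,\dots,\Psi_N]$ of $\mathbb R^N$, and the coefficient vector is $\theta=\Psi^{\mathsf T}U$.

*Optimal Approximation*: For $1\le K\le N$, let $y$ keep $K$ entries of $\theta$ of largest magnitude and be zero elsewhere. Set $U_{opt}=\Psi y$.

### C. Design Overview

Let $\epsilon,\eta,\gamma>0$, and suppose that $\|U-U_{opt}\|^2\le\eta\|U\|^2$. Theorem 2 of [1] asserts that with

$$L=O\!\left(\frac{1+\gamma}{\epsilon^2\eta^2}\,(\xi+\kappa H^2)\,K^2\log N\right) \tag{3}$$

measurements, an estimate $\hat U$ computed from $Y,W,M,\Psi$ satisfies

$$\|U-\hat U\|^2\le(1+\epsilon)\eta\|U\|^2 \tag{4}$$

with probability at least $1-N^{-\gamma}$. The case $\xi+\kappa H^2=O(1)$, listed separately there, is contained in (3). We first prove an additive error bound, and then obtain (4) by substitution.

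***Reading of the Statement***: We have corrected two misprints, in both cases following the proof in [1]. The printed statement omits the squares on the error norms. It also has $\log n$ in place of $\log N$, where $N=nT$ for $n$ nodes and $T$ time slots.

The second correction is necessary. Take $\pi_j=1/2$, $\Psi=I$, $U=\pm(1,0,\dots,0)$, $K=H=\epsilon=1$ and $\eta=1/4$. With probability $2^{-L}$ the first column of $W$ vanishes, and the two signs are then indistinguishable. No estimate satisfies (4) for both signs, so for one of them the failure probability is at least $2^{-L-1}$. This forces $L\ge\gamma\log_2N-1$.

## IV. DESIGN

### A. Nonuniform Sparse Random Projection

Each measurement gives an unbiased estimate of every coefficient.

**Lemma 1** *Let $W,M$ be as in (1), let $U$ satisfy (2), and let $v\in\mathbb R^N$ be a fixed unit vector. For each row $l$, the variable $X=(WU)_l(Mv)_l$ satisfies*

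$$E[X]=U^{\mathsf T}v,\qquad \operatorname{Var}(X)\le2\sigma^2\|U\|^2.$$

### B. NSRP-based Estimator

The estimator has parameters $K$ and $\gamma$. It uses $WU=\sqrt L\,Y$ and does not need to know $\|U\|$.

**Step 1**: Set $L_2=\lceil(1+\gamma)\log_2N\rceil$ and $L_1=\lfloor L/L_2\rfloor$. Split the first $L_1L_2$ rows into $L_2$ groups of size $L_1$.

**Step 2**: For each $i$, average $(WU)_l(M\Psi_i)_l$ over the rows $l$ of each group. Let $a_i$ be a median of these $L_2$ averages.

**Step 3**: Let $z$ keep $K$ entries of $a=(a_1,\dots,a_N)$ of largest magnitude and be zero elsewhere, with ties broken arbitrarily. Output $\hat U=\Psi z$.

**Theorem 1** *Assume (1) and (2). Let $\gamma>0$, $1\le K\le N$ and $L\ge L_2$. With probability at least $1-N^{-\gamma}$,*

$$\|U-\hat U\|\le\|U-U_{opt}\|+16\,\sigma\sqrt{K/L_1}\;\|U\|. \tag{5}$$

**Theorem 2** *Assume (1) and (2). Let $\epsilon,\eta,\gamma>0$ and $1\le K\le N$, and suppose that $\|U-U_{opt}\|^2\le\eta\|U\|^2$. If $(1+\epsilon)\eta\ge1$, the estimate $0$ satisfies (4) without any measurements. Otherwise, the estimator above satisfies (4) with probability at least $1-N^{-\gamma}$ whenever*

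$$L\ge2^{12}\,\frac{(1+\gamma)(1+\epsilon)}{\epsilon^2\eta}\,(\xi+\kappa H^2)\,K\log_2N. \tag{6}$$

In the second case $1+\epsilon<1/\eta$, so the right side of (6) is within the bound (3), with a factor $K$ to spare. Hence Theorem 2 contains the theorem of [1].

## V. EVALUATION

Table I lists what each stage requires in the original proof and in ours.

TABLE I
COMPARISON OF THE PROOFS.

| Stage | Proof in [1] | This paper |
|---|---|---|
| Variance | List of mixed moments, expansion into four sums, regrouping | One orthogonality statement, two second moments |
| Confidence | Chebyshev, Chernoff and union bounds | Chebyshev and union bounds |
| Truncation | Two index sets, matching of misranked coefficients, a quadratic equation for the accuracy | The single chain (9) |
| Factor in $L$, for $\epsilon\le1$ | $K^2/(\epsilon^2\eta^2)$ | $K/(\epsilon^2\eta)$ |

The main saving is in the truncation stage, and it also applies against the Count-Sketch analysis. The proof of [7, Theorem 3.1] splits the error over index sets, compares the largest missed coefficient with the smallest wrongly kept one, and completes a square. Chain (9) introduces no index set and compares no individual coefficients.

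## VI. RELATED WORK

The closest work falls into three groups.

***Sparse random projections***: Wang, Garofalakis and Ramchandran [2] proved the theorem for uniform sampling, and [1] extends their argument to the pair $W,M$. Rana, Hu and Chou [3] give a nonuniform version for a differently normalized matrix, based on an exact variance formula. All three bounds are quadratic in $K$. The orthogonality in Lemma 1 is an elementary case of the Hoeffding decomposition [10].

***Sketching***: Estimation by a median of averages of random products goes back to Alon, Matias and Szegedy [4], and the subset-counting bound that we use for the median is folklore. For Count-Sketch [5], Cormode and Muthukrishnan [6] showed that $O(K\epsilon^{-2}\log N)$ measurements give a $(1+\epsilon)$-approximation with $K$ terms. Price and Woodruff [7] reduced this to $O(K\epsilon^{-1}\log N)$ by keeping $2K$ terms. Thus a linear dependence on $K$ was already known for that sketch, and the same exchange arguments could be used to improve (3).

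***Least squares and thresholding***: The first step of (9) is the standard "basic inequality" for least-squares estimators; see Rigollet and Hütter [8]. Blumensath and Davies [9] use the nearest-point property of truncation to analyze iterative hard thresholding. Soft thresholding [11] also has a very short analysis. Here, however, its threshold would depend on $\|U\|$, which the sink is not given, and its output need not be $K$-sparse.

## VII. CONCLUSION AND FUTURE WORK

The NSRP error bound follows from an orthogonality observation, a median and a least-squares inequality, with a number of measurements linear in $K$. Like the theorem of [1], our results assume that the entries of $W$ are independent. Readings collected along an actual route are included in a dependent way, and we have not treated that case.

# APPENDIX A
## PROOFS

### A. Lemma 1

*Proof:* Write $w_j=W_{lj}$. Then

$$X-U^{\mathsf T}v=\sum_{j,k}c_{jk},\qquad c_{jk}=U_jv_k\left(\frac{w_jw_k}{\pi_k}-\mathbf 1_{j=k}\right).$$

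Since $E[w_j]=0$ and $E[w_j^2]=\pi_j$, averaging $c_{jk}$ over $w_j$ alone, or over $w_k$ alone, gives zero. This proves the formula for the mean. It also shows that $E[c_{jk}c_{j'k'}]=0$ unless $\{j,k\}=\{j',k'\}$: average first over a variable that occurs in only one of the two factors.

For $j\ne k$ we have $E[c_{jk}^2]=U_j^2v_k^2\pi_j/\pi_k$, while $E[c_{jj}^2]=U_j^2v_j^2(1/\pi_j-1)$. Using $(c_{jk}+c_{kj})^2\le2c_{jk}^2+2c_{kj}^2$ and then (2),

$$\operatorname{Var}(X)\le2\sum_{j,k}E[c_{jk}^2]\le2\xi\sum_{j\ne k}U_j^2v_k^2+2\kappa\sum_jU_j^2v_j^2\le2\sigma^2\|U\|^2. \tag{7}$$

$\blacksquare$

### B. Theorem 1

*Proof:* Put $\delta=\sigma\|U\|\sqrt{32/L_1}$ and fix $i$. The rows are independent, so by Lemma 1 and Chebyshev's inequality each group average misses $\theta_i$ by more than $\delta$ with probability at most $1/16$. If the median misses by more than $\delta$, then so do at least half of the groups. The groups are independent and have $2^{L_2}$ subsets. A union bound over these subsets and over $i$ gives

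$$P\big(\|a-\theta\|_\infty>\delta\big)\le N\cdot2^{L_2}\cdot16^{-L_2/2}=N2^{-L_2}\le N^{-\gamma}. \tag{8}$$

Suppose now that $\|a-\theta\|_\infty\le\delta$. Let $d=\|z-\theta\|=\|U-\hat U\|$ and $d_0=\|y-\theta\|=\|U-U_{opt}\|$. As $z$ is a nearest $K$-sparse vector to $a$, we have $\|z-a\|^2\le\|y-a\|^2$. Expand both sides around $\theta$, apply Cauchy–Schwarz on the at most $2K$ nonzero entries of $z-y$, and use the triangle inequality:

$$d^2-d_0^2\;\le\;2(a-\theta)^{\mathsf T}(z-y)\;\le\;2\delta\sqrt{2K}\,\|z-y\|\;\le\;2\delta\sqrt{2K}\,(d+d_0). \tag{9}$$

Hence $d\le d_0+2\delta\sqrt{2K}$ (trivially so if $d+d_0=0$), which is (5). $\blacksquare$

### C. Theorem 2

*Proof:* The case $(1+\epsilon)\eta\ge1$ is immediate. Otherwise $\epsilon\eta<1$, so both

$$\alpha=\frac{2^{10}(1+\epsilon)\sigma^2K}{\epsilon^2\eta}\qquad\text{and}\qquad\beta=(1+\gamma)\log_2N$$

are at least $1$. By (6), $L\ge4\alpha\beta\ge\lceil\alpha\rceil\lceil\beta\rceil$, so $L_1\ge\alpha$. Therefore

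$$16\,\sigma\sqrt{K/L_1}\le\frac{\epsilon\sqrt\eta}{2\sqrt{1+\epsilon}}\le\frac{\epsilon\sqrt\eta}{\sqrt{1+\epsilon}+1}=\sqrt{(1+\epsilon)\eta}-\sqrt\eta.$$

Substituting this and $\|U-U_{opt}\|\le\sqrt\eta\,\|U\|$ into (5), and squaring, gives (4). $\blacksquare$
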